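\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Minimax Regret of Bandit PCA for Every Loss Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit PCA, a learner plays unit vectors $w_t\in\mathbb{R}^d$ against symmetric matrices $L_t$
and sees only its own losses $w_t\tp L_tw_t$. We determine how the regret depends on the spectrum
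of these matrices. Suppose that their singular values are bounded by an arbitrary profile
$a_1\ge\dots\ge a_d\ge0$. For $T\ge d^{7/2}$, the minimax regret against oblivious adversaries is
$\|a\|_\infty^{1/4}\|a\|_1^{3/4}\sqrt{dT}$ up to logarithmic factors, and i.i.d.\ losses are
already this hard. The same formula covers the unit ball of every unitarily invariant norm. For
losses of rank $r$ it gives $r^{3/4}\sqrt{dT}$, which beats the rate $r\sqrt{dT}$ that is optimal
against adaptive adversaries. The upper bound holds at all horizons and is attained in polynomial
time, by boosting log-determinant mirror descent with a preconditioned, complex-valued version of
Oja's rule.
\end{abstract}

\section{Introduction}

Many instruments return a single intensity per measurement: one chooses a direction $w$ and reads
off a quadratic form $w\tp Lw$. In phase retrieval $L$ has rank one. With several sources or a
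diffuse background, it has a few large eigenvalues followed by a tail. Kot{\l}owski and
Neu~\cite{KN} introduced \emph{bandit PCA} as the sequential version of this problem, in which $L$
changes from round to round and the measured value is also the learner's loss.

For matrices of spectral norm at most one, they proved regret $\tO(d\sqrt{\phi T})$ when the
squared Frobenius norms are at most $\phi$, and a lower bound $\widetilde\Omega(d\sqrt T)$ that
uses matrices of full rank. They asked for the minimax regret, and for other assumptions under
which the regret improves. Blanchard, Ostrovskii and Saha~\cite{BOS} obtained the rate
$r\sqrt{dT}$ for semidefinite gains of rank $r$. Their lower bound, however, uses an adversary that
reacts to the learner's actions. A signal or data stream that evolves independently of the
measurements is an \emph{oblivious} adversary, and their lower bound does not apply to it.

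We show that the oblivious rate is polynomially smaller, and we identify it for every spectrum.
Only two features of the spectrum matter: the spectral norm, which we normalize to one, and the
nuclear norm $r$, which then acts as an effective rank. At long horizons the minimax regret is
$r^{3/4}\sqrt{dT}$, whether the losses are i.i.d.\ or form an arbitrary fixed sequence. Against
adaptive adversaries it is $r\sqrt{dT}$. Adaptivity is therefore worth the fourth root of the
effective rank. The following examples omit logarithms.
\begin{center}
\begin{tabular}{lcc}
\hline
Symmetric losses with $\|L\|\le1$ and & i.i.d.\ or oblivious & adaptive\\
\hline
rank, or nuclear norm, at most $r$ & $r^{3/4}\sqrt{dT}$ & $r\sqrt{dT}$\\
$\|L\|_F^2\le\phi$, where $1\le\phi\le d$ & $\phi^{3/8}d^{7/8}\sqrt T$ & $d\sqrt{\phi T}$\\
$i$-th singular value at most $i^{-\alpha}$, where $0\le\alpha\le1$
 & $d^{(5-3\alpha)/4}\sqrt T$ & $d^{3/2-\alpha}\sqrt T$\\
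\hline
\end{tabular}
\end{center}

The algorithm has two parts. A \emph{base learner} runs log-determinant mirror descent and collects
feedback in a fraction $\rho$ of the rounds. Its iterates have regret about $r\sqrt{dT/\rho}$. It
also produces a shrinking ellipsoid that, up to a logarithmic factor, contains the comparator
whenever its regret is positive. A chain of \emph{boosters} then searches this ellipsoid. Each
booster keeps a single vector and removes a $1/\log(dT)$ fraction of its predecessor's regret, at
an additive cost of about $\sqrt{rdT/\rho}$. Up to logarithms, only a fraction $\rho$ of the rounds
is spent on exploration, so the total regret is of order
\[
 \rho\cdot r\sqrt{dT/\rho}+\sqrt{rdT/\rho}.
\]
The choice $\rho=r^{-1/2}$ gives the result. The main technical step is a regret bound for Oja's
rule~\cite{Oja} that survives both bandit noise and a changing preconditioner.

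\subsection{Related work}

Online PCA with full information goes back to Warmuth and Kuzmin~\cite{WK}. Lattimore and
Hao~\cite{LH} studied a fixed rank-one signal with additive unit noise. In the present model such
noise is a multiple of the identity and has nuclear norm of order $d$.

Our base learner uses the regularizer of~\cite{KN} and a variant of the layered exploration
of~\cite{BOS}. The variant needs no epochs and allows indefinite losses. The monotone matrix bonus
is due to Liu, Tajdini, Wagenmaker and Wei~\cite{LTWW}, following the negative regret terms
of~\cite{LLWZ,ZL}. Here it also serves as a preconditioner.

Buzaglo, Garber, Hazan and Shamir~\cite{BGHS} used complex analysis to show that Oja's rule with a
random real step size has nearly optimal regret against oblivious adversaries, given exact
matrix--vector products. Our step size is itself complex. Its law and the interpolation argument
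behind it come from the multivariate Golden--Thompson inequality of Sutter, Berta and
Tomamichel~\cite{SBT}. Chaining weak learners is the idea of online gradient boosting~\cite{BHKL}.
Our lower bound borrows two ideas from the work of Rajaraman and Han~\cite{RH} on convex bandits:
hiding a linear map, and tracking its posterior Fisher information.

\paragraph{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius
and nuclear norms, $\sigma_i(L)$ for the $i$-th largest singular value, and
$\ip AB=\tr(A\tp B)$. For $x\in\mathbb{C}^d$ and real $A\succeq0$, let $\|x\|_A^2=x^*Ax$. A
density matrix is a real $W\succeq0$ of unit trace. To \emph{sample from} $W$ is to play one of its
eigenvectors with probability equal to the eigenvalue. We assume $d\ge3$ and $T\ge2$, and put
$\Lambda=\log(edT)$, so that $\sum_{j\le d}1/j\le\Lambda$. The letters $c,C$ denote absolute
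constants, tildes on $O,\Omega,\Theta$ hide powers of $\Lambda$, and $\E_t$ conditions on
everything that precedes the learner's random choices in round $t$.

\section{Preliminaries}

In round $t=1,\dots,T$, the environment selects a symmetric $L_t\in\mathbb{R}^{d\times d}$ while
the learner selects a unit vector $w_t\in\mathbb{R}^d$. The learner then observes only
$\ell_t=w_t\tp L_tw_t$. As in~\cite{KN,BOS},
\[
 \regret_T=\max_{\|u\|=1}\E\sum_{t=1}^T\ip{w_tw_t\tp-uu\tp}{L_t}.
\]
The environment is \emph{adaptive} if $L_t$ may depend on $w_1,\dots,w_{t-1}$, \emph{oblivious} if
the sequence is fixed in advance, and \emph{i.i.d.}\ if the matrices are drawn independently from
one distribution. For a class $\cL$ of matrices, the corresponding minimax regrets satisfy
$\mathcal{R}^{\rm iid}_T(\cL)\le\mathcal{R}^{\rm obl}_T(\cL)\le\mathcal{R}^{\rm ad}_T(\cL)$.
A nonzero \emph{profile} $a_1\ge\dots\ge a_d\ge0$ defines the class
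\[
 \cL(a)=\{L=L\tp:\ \sigma_i(L)\le a_i\text{ for all }i\}.
\]
By scaling we may take $a_1=1$. The algorithm needs only a real number $r\in[1,d]$ such that
\begin{equation}\label{eq:class}
 \|L_t\|\le1\quad\text{and}\quad\|L_t\|_*\le r\qquad\text{for all }t.
\end{equation}

\section{Algorithms and main results}

Both parts of the algorithm use the following distribution. Given orthonormal vectors
$u_1,\dots,u_d$ and probabilities $\lambda_1\ge\dots\ge\lambda_d$, with $\lambda_{d+1}=0$, a
\emph{layered draw} from $\lambda$ picks $k$ with probability $P(k)=k(\lambda_k-\lambda_{k+1})$,
picks independent uniform signs $s_i$, and returns $v=k^{-1/2}\sum_{i\le k}s_iu_i$. Then
\begin{equation}\label{eq:layer}
 \sum_{k\ge j}\frac{P(k)}k=\lambda_j,\qquad \E\,vv\tp=\sum_j\lambda_ju_ju_j\tp.
\end{equation}

\subsection{The base learner}

The base learner is \emph{active} in each round independently with probability $\rho\in(0,1]$. Set
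\[
 \gamma=\frac d{\rho T+d\Lambda},\qquad h=20r\Lambda,\qquad
 \eta_0=\frac{c_0\sqrt\gamma}{h\Lambda},\qquad c_0=10^{-3}.
\]
Let $\mathcal{W}$ be the set of density matrices $W\succeq I/(dT)$. Start from $W_1=I/d$ and
$M_0=dI$. At the beginning of round $t$, compute
\[
 C_t=\bigl(I-W_t^{1/2}M_{t-1}W_t^{1/2}\bigr)_+,\qquad
 M_t=M_{t-1}+W_t^{-1/2}C_tW_t^{-1/2},\qquad A_t=M_t/d,
\]
where $(\cdot)_+$ is the positive part. This ensures $M_t\succeq W_t^{-1}$, and so
\begin{equation}\label{eq:A}
 I\preceq A_1\preceq\dots\preceq A_T,\qquad A_t^{-1}\preceq dW_t.
\end{equation}
Write $W_t=\sum_j\mu_ju_ju_j\tp$ with $\mu_1\ge\dots\ge\mu_d$, and let $\lambda$ be the probability
vector proportional to $(\mu_j+\gamma/j)_j$. In an active round, a fair coin selects one of two
experiments.
\begin{itemize}
\item Draw $i\sim\lambda$, play $u_i$, and set $\tL_t=2\ell_tu_iu_i\tp/\lambda_i$.
\item Play a layered draw $v$ from $\lambda$, and set
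\[
 \tL_t=\ell_t\,\mathbf{1}\{|\ell_t|\le h/k\}\sum_{i<j\le k}\frac{s_is_j}{\lambda_j}
 \bigl(u_iu_j\tp+u_ju_i\tp\bigr).
\]
\end{itemize}
In other rounds $\tL_t=0$. Every round ends with the update
\[
 Y_t=\eta_0\tL_t-\tfrac14(M_t-M_{t-1}),\qquad
 W_{t+1}=\argmin_{W\in\mathcal{W}}\bigl\{\ip W{Y_t+W_t^{-1}}-\log\det W\bigr\}.
\]
The next lemma is proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
Let $B_t=W_t^{1/2}\tL_tW_t^{1/2}$. Conditionally on the past and on round $t$ being active,
\begin{enumerate}
\item[(i)] $|\E\ell_t-\ip{W_t}{L_t}|\le2\gamma\Lambda$ and $\|\E\tL_t-L_t\|\le1/T$;
\item[(ii)] $|\tr B_t|\le4$, $\|B_t\|_F^2\le8h^2/\gamma$, and $\E\|B_t\|_F^2\le3h^2\Lambda$;
\item[(iii)] $\E\ip U{\tL_t}^2\le8h^2\ip U{W_t^{-1}}$ for every density matrix $U$.
\end{enumerate}
\end{lemma}

\subsection{The booster}

In round $t$, a booster is given real matrices $\Sigma_t\succeq A_t$ with
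$\tr(A_t^{-1}\Sigma_t)\le V$, for a known $V$. It proposes $x_t\in\mathbb{C}^d$ and receives a
feedback vector $g_t\in\mathbb{C}^d$. Before the first round it draws a step size
\[
 z=\eta(1+\mathrm{i}s),\qquad \eta=\frac1{8\sqrt{VT}},\qquad
 s\text{ with density }\beta(s)=\frac\pi{2(1+\cosh\pi s)}.
\]
The logistic density $\beta$ has mean zero and variance $1/3$. Starting from $p_1=0$, the booster
computes
\begin{equation}\label{eq:oja}
 \Phi_t=1+\|p_t\|_{A_t^{-1}}^2,\qquad x_t=\frac{A_t^{-1}p_t}{\sqrt{\Phi_t}},\qquad
 p_{t+1}=p_t+z\sqrt{\Phi_t}\Bigl(g_t+\frac{\psi_t}{\omega_t}\Bigr).
\end{equation}
Given $g_t$ and the past, $\psi_t\sim\mathcal{CN}(0,2g_tg_t^*+2\Sigma_t)$ and
$\omega_t\sim\mathcal{CN}(0,1)$ are independent circular complex Gaussians. Note that
$\|x_t\|\le\|x_t\|_{A_t}<1$.

\subsection{Probing and the full algorithm}

A vector $x\in\mathbb{C}^d$ with $\|x\|\le1$ turns a density matrix $W^-$ into the density matrix
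$W^+=\re(xx^*)+(1-\|x\|^2)W^-$. For $D=\ip{W^-}{L_t}I-L_t$ and any real unit vector $u$,
\begin{equation}\label{eq:adv}
 x^*Dx=\ip{W^--W^+}{L_t},\qquad u\tp Du=\ip{W^--uu\tp}{L_t}.
\end{equation}
The procedure $\mathrm{probe}(x,W^-)$ spends one round to produce an estimate $\hat g$ of $Dx$.
Let $\epsilon_k=\frac12\min\{1,\sqrt{r/k}\}$.
\begin{itemize}
\item With probability $1/3$, sample from $W^-$ and return $\hat g=3\ell_tx$.
\item Otherwise, choose $(x',\iota)$ uniformly from $\{(\re x,1),(\im x,\mathrm{i})\}$, make a
layered draw $(k,v)$ from the eigenvalues $\mu$ of $W_t$, and put $y=v+\epsilon_kx'$.
\begin{itemize}
\item With probability $\|y\|^2/4$, play $y/\|y\|$ and return
$\hat g=-6\iota\ell_tW_t^{-1}v/\epsilon_k$.
\item With the remaining probability, sample from the density matrix proportional to
$\frac12(W_t+W^+)-\frac14\E\,yy\tp$ and return $\hat g=0$.
\end{itemize}
\end{itemize}
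Appendix~\ref{app:probe} verifies the following properties.

\begin{lemma}\label{lem:probe}
The probe is well defined. It satisfies $\E\,w_tw_t\tp=\frac13(W_t+W^-+W^+)$, $\E\hat g=Dx$, and,
for an absolute constant $C_0\ge1$,
\[
 \E\,\hat g\hat g^*\preceq\widehat\Sigma_t
 :=C_0\Bigl(A_t+\sum_j\frac{\min\{1,r/j\}}{\mu_j}u_ju_j\tp\Bigr),\qquad
 \tr(A_t^{-1}\widehat\Sigma_t)\le2C_0rd\Lambda.
\]
\end{lemma}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Boosted mirror descent for bandit PCA.} Parameters: $\rho$ and $J$.

Run the base learner (level $0$) and $J$ boosters (levels $1,\dots,J$), each level with its own
independent randomness. The boosters use $\Sigma_t=\widehat\Sigma_t/\rho$ and
$V=2C_0rd\Lambda/\rho$. In round $t$:
\begin{enumerate}
\item Put $W_t^0=W_t$. For $j=1,\dots,J$, get $x_t^j$ from booster $j$ and put
$W_t^j=\re(x_t^jx_t^{j*})+(1-\|x_t^j\|^2)W_t^{j-1}$.
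\item Each level $j$ draws $\chi_t^j\sim\mathrm{Bernoulli}(\rho)$. The lowest level with
$\chi_t^j=1$, if any, is active.
\item If level $0$ is active, it runs its experiment. If level $j\ge1$ is active, it runs
$\mathrm{probe}(x_t^j,W_t^{j-1})$ and takes $g_t^j=\hat g/\rho$. If no level is active, sample from
$W_t^J$ using fresh randomness.
\item Inactive boosters take $g_t^j=0$. Update all levels.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Upper bound on the regret}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_2$ such that Algorithm~1 with $J=\lceil C_2\Lambda^2\rceil$ and
$\rho=1/(2J\sqrt r)$ has
\[
 \regret_T\le C\,r^{3/4}\sqrt{dT}\,\log^5(edT)
\]
against every oblivious sequence satisfying~\eqref{eq:class}.
\end{theorem}

This covers the semidefinite rank-$r$ gains of~\cite{BOS}. Up to logarithms, it improves their
guarantee by a factor $r^{1/4}$ whenever the gains are fixed in advance.

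\subsection{Lower bound on the regret}

\begin{theorem}\label{thm:lower}
Let $a$ be any profile with $a_1=1$, and let $r=\|a\|_1$. Then
\[
 \mathcal{R}^{\rm iid}_T(\cL(a))\ge\frac c{\log^3(edT)}
 \min\Bigl\{\sqrt{r/d}\;T,\ (rT)^{2/3},\ r^{3/4}\sqrt{dT}\Bigr\}.
\]
The last term is the minimum when $T\ge\sqrt r\,d^3$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together, the two theorems give our main result.

\begin{corollary}\label{cor:main}
Let $\cL$ be either $\cL(a)$ for some profile $a$, or the set of symmetric matrices in the unit
ball of a unitarily invariant norm. Let $b_\infty=\max_{L\in\cL}\|L\|$ and
$b_1=\max_{L\in\cL}\|L\|_*$. For $T\ge d^{7/2}$,
\[
 \mathcal{R}^{\rm iid}_T(\cL),\ \mathcal{R}^{\rm obl}_T(\cL)
 =\widetilde\Theta\bigl(b_\infty^{1/4}b_1^{3/4}\sqrt{dT}\bigr),\qquad
 \mathcal{R}^{\rm ad}_T(\cL)=\widetilde\Theta\bigl(b_1\sqrt{dT}\bigr).
\]
\end{corollary}

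Appendix~\ref{app:cor} gives the short deduction. The adaptive lower bound is obtained by rescaling
that of~\cite{BOS}.

\section{Analysis}

Fix a real unit vector $u$, and let $K=u\tp A_Tu\ge1$. We show that the base learner has negative
regret against $u$ unless $K=O(\Lambda)$, and that each booster removes a fraction $1/K$ of the
regret.

\subsection{Analysis of the base learner}

\begin{lemma}\label{lem:base}
Let $G=d/(16\rho\eta_0)$. There is an absolute constant $C_1$ such that, even against an adaptive
environment satisfying~\eqref{eq:class}, with probability at least $1-1/T$,
\[
 \sum_{t=1}^T\ip{W_t-uu\tp}{L_t}\le G\,(C_1\Lambda-K).
\]
\end{lemma}

\begin{proof}
Let $U=(1-1/T)uu\tp+I/(dT)\in\mathcal{W}$ and $m_t=\ip U{M_t}$. Since $0\preceq C_t\preceq I$ and
$W_t^{-1}\preceq dTI$, we have $dI\preceq M_t\preceq d(1+T^2)I$. If $W_t^{1/2}M_{t-1}W_t^{1/2}$ has
eigenvalues $\kappa_i$, then $W_t^{1/2}M_tW_t^{1/2}$ has eigenvalues $\max\{\kappa_i,1\}$. Using
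$1-\kappa\le\log(1/\kappa)$,
\[
 \sum_t\tr C_t\le\sum_t\log\frac{\det M_t}{\det M_{t-1}}\le2d\Lambda.
\]

By Lemma~\ref{lem:est}(ii), $\eta_0\|B_t\|_F\le3c_0/\Lambda$. Hence the eigenvalues $y_{t,i}$ of
$W_t^{1/2}Y_tW_t^{1/2}=\eta_0B_t-C_t/4$ lie in $[-\frac12,\frac12]$. The mirror descent inequality
for $-\log\det$ (see~\cite[Section~4 and Appendix~A.3]{KN}; the proof applies to any closed convex
domain) gives
\[
 \sum_t\ip{W_t-U}{Y_t}\le-\log\det(dU)+\sum_{t,i}\frac{y_{t,i}^2}{1+y_{t,i}}
 \le d\log T+\sum_t\Bigl(4\eta_0^2\|B_t\|_F^2+\tfrac14\tr C_t\Bigr).
\]
Put $X_t=\eta_0\ip{W_t-U}{\tL_t}$. Since $\ip{W_t}{M_t-M_{t-1}}=\tr C_t$ and $m_0=d$, we obtain
\begin{equation}\label{eq:omd}
 \sum_tX_t\le3d\Lambda+4\sum_t\eta_0^2\|B_t\|_F^2-m_T/4.
\end{equation}

We now use Freedman's inequality~\cite{Fre}: a martingale with increments bounded by $R$ and total
conditional variance at most $v$ exceeds $\sqrt{6v\Lambda}+3R\Lambda$ with probability at most
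$e^{-3\Lambda}$. The variables $\eta_0^2\|B_t\|_F^2$ lie in $[0,1]$, and their conditional means sum
to at most $d$, because $\rho T\gamma\le d$. So their sum is at most $7d\Lambda$, except with
probability $e^{-3\Lambda}$.

Next, $|\ip U{\tL_t}|\le\|B_t\|\ip U{W_t^{-1}}\le\|B_t\|m_t$. With Lemma~\ref{lem:est} and
$m_t\ge d$, this gives
\[
 |X_t|\le\frac{4c_0m_t}\Lambda,\qquad
 \E_tX_t^2\le17\rho\eta_0^2h^2m_t\le\frac{17c_0^2m_t^2}{T\Lambda^2}.
\]
The sequence $m_t$ is predictable and nondecreasing. Apply Freedman's inequality to
$\sum_t(\E_tX_t-X_t)\mathbf{1}\{m_t\le m\}$ for each $m=2^id\le2d(1+T^2)$, and then choose
$m\in[m_T,2m_T]$. This yields $\sum_t(\E_tX_t-X_t)\le70c_0m_T\le m_T/8$. The failure probabilities
sum to less than $1/T$.

Combining these bounds with~\eqref{eq:omd} gives $\sum_t\E_tX_t\le31d\Lambda-m_T/8$. By
Lemma~\ref{lem:est}(i) and the definition of $U$, the left side is within $4$ of
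$\rho\eta_0\sum_t\ip{W_t-uu\tp}{L_t}$. Finally, $m_T\ge dK/2$.
\end{proof}

\subsection{Analysis of the booster}

In this subsection $I\preceq A_1\preceq\dots\preceq A_T$, the matrices $\Sigma_t$, and real
symmetric matrices $D_t$ with $\|D_t\|\le2$ are all \emph{deterministic}. Let
$\Gamma=\sum_tu\tp D_tu$.

\begin{lemma}\label{lem:boost}
Suppose that $\E_tg_t=D_tx_t$ and $\E_tg_tg_t^*\preceq\Sigma_t$, where $\Sigma_t\succeq A_t$ and
$\tr(A_t^{-1}\Sigma_t)\le V$. Then the iterates~\eqref{eq:oja} satisfy
\[
 \E\sum_{t=1}^Tx_t^*D_tx_t\ge\frac\Gamma K-\err,\qquad \err=C\sqrt{VT}\log(eVT).
\]
\end{lemma}

The bound does not depend on how often $A_t$ changes. To prove it, we propagate the comparator
backwards in time:
\[
 b_{T+1}=u,\qquad b_t=(I+zA_t^{-1}D_t)\,b_{t+1}.
\]
These vectors depend on future losses, which is why the environment must be oblivious. With $A_0=0$
and $\Delta_t=A_t-A_{t-1}\succeq0$, define the polynomial
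\[
 f(z)=\frac1K\sum_{t=1}^Tb_t\tp\Delta_tu.
\]

\begin{lemma}\label{lem:interp}
The random step size satisfies $\E\log|f(z)|\ge\eta\Gamma/K-2T\eta^2$.
\end{lemma}

\begin{proof}
Let $q_0=0$ and $q_t=(I+zD_tA_t^{-1})(q_{t-1}+\Delta_tu)$. Then
$b_{t+1}\tp q_t=b_t\tp q_{t-1}+b_t\tp\Delta_tu$, so $Kf(z)=u\tp q_T$. At $z=0$ we have $q_t=A_tu$,
and the derivatives in $z$ satisfy $q_t'=q_{t-1}'+D_tu$. Thus $f(0)=1$ and $f'(0)=\Gamma/K$.

Let $z=\mathrm{i}y$ with $y$ real. The matrix $I+zA_t^{-1/2}D_tA_t^{-1/2}$ has squared norm at most
$1+4y^2$. Also, the formula $\|q\|^2_{A^{-1}}=\sup_x\{2\re x^*q-x^*Ax\}$ shows that
$\|q+\Delta u\|^2_{(A+\Delta)^{-1}}\le\|q\|^2_{A^{-1}}+u\tp\Delta u$. Therefore
\[
 \|q_t\|^2_{A_t^{-1}}\le(1+4y^2)\bigl(\|q_{t-1}\|^2_{A_{t-1}^{-1}}+u\tp\Delta_tu\bigr),
\]
where the term involving $q_0$ is read as zero. It follows that
$\|q_T\|^2_{A_T^{-1}}\le(1+4y^2)^TK$. By Cauchy--Schwarz, $|f(\mathrm{i}y)|\le e^{2Ty^2}$.

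The entire function $F(\zeta)=f(\eta\zeta)e^{2T\eta^2\zeta^2}$ is bounded on the strip
$0\le\re\zeta\le1$, and $|F|\le1$ on the imaginary axis. For such a function, Hirschman's
inequality~\cite{Hir,SBT} states that for $0<\theta<1$,
\[
 \log|F(\theta)|\le\int_{\mathbb{R}}\frac{\sin\pi\theta}{2(\cosh\pi s+\cos\pi\theta)}
 \log|F(1+\mathrm{i}s)|\,ds.
\]
Divide by $\theta$ and let $\theta\downarrow0$. The left side tends to $\eta\Gamma/K$. Dominated
convergence applies on the right, since $\log|F(1+\mathrm{i}s)|$ has quadratic growth and finitely
many logarithmic singularities. The limit is $\E\log|f(z)|+2T\eta^2(1-\E s^2)$.
\end{proof}

Zero-mean noise can decrease the expected logarithm of a modulus. The next lemma shows that the
term $\psi_t/\omega_t$ in~\eqref{eq:oja} compensates for this.

\begin{lemma}\label{lem:smooth}
Let $\alpha\in\mathbb{C}$.
\begin{enumerate}
\item[(i)] If $\psi\sim\mathcal{CN}(0,\sigma^2)$ and $\omega\sim\mathcal{CN}(0,1)$ are independent,
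then $\E\log|\alpha+\psi/\omega|^2=\log(|\alpha|^2+\sigma^2)$.
\item[(ii)] If $\E\xi=0$ and $\E|\xi|^2=v<\infty$, then
$\E\log(|\alpha+\xi|^2+|\xi|^2+2v)\ge\log|\alpha|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\alpha\omega+\psi$ has the law of $\sqrt{|\alpha|^2+\sigma^2}\,\omega$. For
(ii), we may scale so that $\alpha=1$. Let $Y=|1+\xi|^2+|\xi|^2+2v$ and $m=1+2v$. Then
$Y-m=2\re(\bar\xi(1+\xi))$, so $\E(Y-m)=2v$ and $(Y-m)^2\le4|\xi|^2Y$. Hence
\[
 \E\frac1Y=\E\Bigl[\frac1m-\frac{Y-m}{m^2}+\frac{(Y-m)^2}{m^2Y}\Bigr]
 \le\frac{1+4v}{(1+2v)^2}\le1.
\]
Now use $\log Y\ge1-1/Y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Put $A_{T+1}=A_T$. We bound $\E\log\Phi_{T+1}$ from both sides.

\emph{Upper bound.} Since $A_{t+1}\succeq A_t$,
\[
 \Phi_{t+1}/\Phi_t\le1+2\re\bigl(zx_t^*(g_t+\psi_t/\omega_t)\bigr)
 +|z|^2\|g_t+\psi_t/\omega_t\|^2_{A_t^{-1}}.
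\]
Given the past and $\omega_t$, the right side has mean at most
$1+2\eta x_t^*D_tx_t+|z|^2V(1+4|\omega_t|^{-2})$. We apply Jensen's inequality, then the bound
$\log(1+x+y)\le x+\log(1+2y)$ for $x\ge-\frac12$ and $y\ge0$, and then Jensen's inequality in
$|z|^2$. As $V\E|z|^2=1/(48T)$, this gives
\[
 \E\log\frac{\Phi_{t+1}}{\Phi_t}\le2\eta\,\E\,x_t^*D_tx_t+\frac1T
 +\E\log\Bigl(1+\frac1{T|\omega_t|^2}\Bigr).
\]
The variable $|\omega_t|^2$ is standard exponential, so the last term is at most
$(2+\log(1+T))/T$. Summing,
\begin{equation}\label{eq:up}
 \E\log\Phi_{T+1}\le2\eta\,\E\sum_tx_t^*D_tx_t+3+\log(1+T).
\end{equation}

\emph{Lower bound.} Condition on $z$, which makes every $b_t$ deterministic. With
$\xi_t=b_{t+1}\tp(g_t-D_tx_t)$,
\[
 b_{t+1}\tp p_{t+1}=b_t\tp p_t+z\sqrt{\Phi_t}\,\bigl(\xi_t+b_{t+1}\tp\psi_t/\omega_t\bigr).
\]
The conditional variance of $b_{t+1}\tp\psi_t$ is
$2|b_{t+1}\tp g_t|^2+2\|b_{t+1}\|^2_{\Sigma_t}$. This is at least $|\xi_t|^2+2\E_t|\xi_t|^2$, and
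also at least $\|b_{t+1}\|^2_{A_t}$. Lemma~\ref{lem:smooth} therefore gives
\[
 \E_t\log|b_{t+1}\tp p_{t+1}|^2\ge
 \max\bigl\{\log|b_t\tp p_t|^2,\ \log(\eta^2\|b_{t+1}\|^2_{A_t})\bigr\}.
\]
Use the second bound at the time that maximizes $\|b_{t+1}\|_{A_t}$, and the first bound at all
later times. Since $|u\tp p_{T+1}|^2\le K\Phi_{T+1}$, we get
\[
 \E[\log\Phi_{T+1}\mid z]\ge\log\bigl(\eta^2\max_t\|b_{t+1}\|^2_{A_t}/K\bigr).
\]
On the other hand, $\sum_t\|u\|_{\Delta_t}^2=K$ and $\Delta_t\preceq A_t$, so
\[
 K|f(z)|\le\sum_t\|b_t\|_{\Delta_t}\|u\|_{\Delta_t}
 \le\sqrt{TK}\,(1+2|z|)\max_t\|b_{t+1}\|_{A_t}.
\]
By Lemma~\ref{lem:interp},
\[
 \E\log\Phi_{T+1}\ge\E\log\frac{\eta^2|f(z)|^2}{T(1+2|z|)^2}
 \ge\frac{2\eta\Gamma}K-\log(64VT^2)-2.
\]
Compare this with~\eqref{eq:up} and divide by $2\eta$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:upper}}

Let $u$ be an optimal comparator for the fixed loss sequence, and define
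\[
 R_j=\sum_t(1-\chi_t^0)\ip{W_t^j-uu\tp}{L_t},\qquad j=0,\dots,J.
\]

\paragraph{One boosting step.}
The whole trajectory of level $j$ is a function of the losses and of the randomness of levels
$0,\dots,j$. Condition on all the randomness of the levels below $j$, and let
$\pi_t=\prod_{i<j}(1-\chi_t^i)$. Then $A_t$, $\Sigma_t$ and
\[
 D_t=\pi_t\bigl(\ip{W_t^{j-1}}{L_t}I-L_t\bigr)
\]
are deterministic. By Lemma~\ref{lem:probe}, the feedback $g_t^j=\pi_t\chi_t^j\hat g/\rho$ meets the
conditions of Lemma~\ref{lem:boost}. In view of~\eqref{eq:adv}, that lemma gives the conditional
bound
\[
 \E\sum_t\pi_t\ip{W_t^{j-1}-W_t^j}{L_t}\ge\frac1K\sum_t\pi_t\ip{W_t^{j-1}-uu\tp}{L_t}-\err.
\]
Now average over levels $1,\dots,j-1$, and let $\E^0$ denote expectation given the randomness of
level $0$, which determines $K$ and $R_0$. The coins $\chi_t^1,\dots,\chi_t^{j-1}$ are independent
of $W_t^{j-1}$ and $W_t^j$. They contribute the same factor $(1-\rho)^{j-1}\ge\frac12$ to both
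sums. Thus $\E^0R_j\le(1-1/K)\,\E^0R_{j-1}+2\,\err$, and
\begin{equation}\label{eq:rec}
 \E^0R_j\le(1-1/K)^jR_0+2J\,\err.
\end{equation}

\paragraph{Using the base learner.}
By Azuma's inequality, $R_0\le(1-\rho)\sum_t\ip{W_t-uu\tp}{L_t}+3\sqrt{T\Lambda}$ with probability
at least $1-1/T$. Set $C_2=C_1+6$. Since $G\ge\sqrt T$ and $\rho\le\frac12$, Lemma~\ref{lem:base}
shows that
\[
 R_0\le(1-\rho)\,G\,(C_2\Lambda-K)
\]
with probability at least $1-2/T$. On this event, either $R_0\le0$, or $K\le C_2\Lambda$ and hence
$(1-1/K)^J\le1/T$. As $R_0\le2T$ always, \eqref{eq:rec} gives
\[
 \E R_J\le6+2J\,\err,\qquad \E R_j\le C_2\Lambda G+4+2J\,\err\quad\text{for every }j.
\]

\paragraph{Adding up.}
By Lemmas~\ref{lem:est}(i) and~\ref{lem:base}, the rounds in which level $0$ is active contribute at
most $\rho(C_1\Lambda G+2)+2d\Lambda$ to the regret. In each other round, Lemma~\ref{lem:probe}
shows that the conditional mean of $w_tw_t\tp$ is a fixed convex combination of
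$W_t^0,\dots,W_t^J$, with weight at least $1-J\rho$ on $W_t^J$. Therefore
\[
 \regret_T\le C\bigl(J\Lambda\rho G+J\,\err+d\Lambda\bigr).
\]
Here $\rho G\le Cr\Lambda^2\sqrt{d(\rho T+d\Lambda)}$ and
$\err\le C\Lambda^{3/2}\sqrt{rdT/\rho}$. Substituting $J$ and $\rho$,
\[
 \regret_T\le C\bigl(\Lambda^{9/2}r^{3/4}\sqrt{dT}+\Lambda^{11/2}rd\bigr).
\]
This proves the theorem if $T\ge\Lambda r^{3/2}d$. For smaller $T$, it follows from
$\regret_T\le2T$. \qed

\subsection{Computational cost}

The matrix $W_{t+1}$ has the eigenvectors of $W_t^{-1}+Y_t$, and its eigenvalues are found by a
one-dimensional search for the multiplier of the trace constraint. All boosters share $A_t^{-1}$ and
$\Sigma_t^{1/2}$. A round thus takes a constant number of eigendecompositions and $O(J)$
matrix--vector operations, which is $\tO(d^3)$ arithmetic operations in total.

\section{Discussion}

\paragraph{Why two norms appear.}
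The hard instance has one direction with noise of order one, and a background of about $d$
directions at scale $r/d$. The large direction makes the signal slow to measure. The background
charges for each measurement until a hidden $d/2\times d/2$ matrix has been learned. Up to
logarithms, every profile with spectral norm one and nuclear norm $r$ can imitate this instance, so
the rest of the spectrum plays no role.

\paragraph{Short horizons and semidefinite losses.}
Theorem~\ref{thm:upper} holds for all $T$, but we match it only for $T\ge\sqrt r\,d^3$. We do not
determine the regret at shorter horizons. The hard instance also uses matrices of both signs. For
semidefinite gains of rank $1\ll r\ll d$, our upper bound separates oblivious from adaptive
adversaries, but we do not know whether it is tight.

\paragraph{Running time.}
The sparse sampling method of~\cite{KN} takes $\tO(d)$ time per round. We do not know whether the
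optimal oblivious rate can be reached at that cost.

\appendix
\section{Omitted proofs}

In the first two proofs we drop the index $t$ and use coordinates in the basis $u_1,\dots,u_d$.

\subsection{The proof of Lemma~\ref{lem:est}}\label{app:est}

Since $\gamma\Lambda\le1$, we have $\lambda_j\ge\mu_j/2$ and $\lambda_j\ge\gamma/(2j)$.

(i) Both experiments have $\E\,ww\tp=\sum_j\lambda_ju_ju_j\tp$, and
$\|\lambda-\mu\|_1\le2\gamma\Lambda$. This gives the first claim. The first experiment contributes
exactly the diagonal of $L$ to $\E\tL$. In the second, $\E[\ell s_is_j\mid k]=2L_{ij}/k$ for
$i<j\le k$. By~\eqref{eq:layer}, it would contribute exactly the off-diagonal part of $L$ if the
indicator were removed.

Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $L$. Then $|\ell|\le r\max_i(v_i\tp v)^2$, so
Hoeffding's inequality gives $\Pr(|\ell|>h/k)\le2de^{-h/(2r)}=2d(edT)^{-10}$. Without the
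indicator, the estimate has norm at most $d/\lambda_d\le2d^2/\gamma\le4d^3T$. The bias is therefore
at most $1/T$.

(ii) In the first experiment, $B$ has rank at most one and norm $2|\ell|\mu_i/\lambda_i\le4$. In the
second, $\tr B=0$ and
\[
 \|B\|_F^2\le\frac{2h^2}{k^2}\sum_{i<j\le k}\frac{\mu_i\mu_j}{\lambda_j^2}
 \le\frac{4h^2}{k^2}\sum_{j\le k}\frac1{\lambda_j}\le\frac{8h^2}\gamma.
\]
By~\eqref{eq:layer}, $\sum_{k\ge j}P(k)/k^2\le\lambda_j/j$. Hence
$\E\|B\|_F^2\le8+2h^2\sum_j1/j\le3h^2\Lambda$.

(iii) The products $s_is_j$ with $i<j$ are orthonormal, and $\sum_iU_{ij}^2\le U_{jj}$ because
$U^2\preceq U$. Thus
\[
 \E\ip U{\tL}^2\le2\sum_j\frac{U_{jj}^2}{\lambda_j}
 +2h^2\sum_k\frac{P(k)}{k^2}\sum_{i<j\le k}\frac{U_{ij}^2}{\lambda_j^2}
 \le4h^2\sum_j\frac{U_{jj}}{\lambda_j}\le8h^2\ip U{W^{-1}}.
\]
This proves the lemma. \qed

\subsection{The proof of Lemma~\ref{lem:probe}}\label{app:probe}

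We have $\frac12\le\|y\|\le\frac32$ and
\[
 \tfrac14\E\,yy\tp=\tfrac14W+\tfrac18\E[\epsilon_k^2]\re(xx^*)\preceq\tfrac12(W+W^+).
\]
So the probe is well defined. In its second branch, the plays of $y/\|y\|$ contribute
$\frac14\E\,yy\tp$ to $\E\,ww\tp$, and the other plays complete this to $\frac12(W+W^+)$. This proves
the formula for $\E\,ww\tp$.

The first branch contributes $\ip{W^-}Lx$ to $\E\hat g$. Since $v$ is symmetric given $k$,
\[
 \E\bigl[\epsilon_k^{-1}(y\tp Ly)\,v\mid x'\bigr]=2\,\E[vv\tp]Lx'=2WLx'.
\]
Each pair $(x',\iota)$ is used with probability $1/3$, so it contributes
$\frac13\cdot\frac14\cdot(-6\iota)\cdot2Lx'=-\iota Lx'$. The three contributions add up to $Dx$.

For $b\in\mathbb{C}^d$, using $\|y\|\ge\frac12$,
\[
 \E|b\tp\hat g|^2\le3\|b\|^2+24\,\E\bigl[\epsilon_k^{-2}(y\tp Ly)^2|b\tp W^{-1}v|^2\bigr].
\]
Condition on $k$, and write $\|\cdot\|_4$ for the $L^4$ norm over the signs. Khintchine's inequality
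gives $\|(e\tp v)^2\|_4\le C/k$ for every unit vector $e$. Expanding $|L|=(L^2)^{1/2}$ in its
eigenbasis, we get $\|v\tp|L|v\|_4\le\min\{1,Cr/k\}$. As
$|y\tp Ly|\le2v\tp|L|v+2\epsilon_k^2$, it follows that $\|y\tp Ly\|_4\le C\epsilon_k^2$.
Khintchine's inequality also gives
$\|b\tp W^{-1}v\|_4^2\le Ck^{-1}\sum_{j\le k}|b_j|^2/\mu_j^2$. By Cauchy--Schwarz
and~\eqref{eq:layer}, the last expectation is at most
\[
 C\sum_k\frac{P(k)}k\,\epsilon_k^2\sum_{j\le k}\frac{|b_j|^2}{\mu_j^2}
 \le C\sum_j\frac{\epsilon_j^2|b_j|^2}{\mu_j}.
\]
Since $A\succeq I$, this proves the bound on $\E\,\hat g\hat g^*$. Finally, \eqref{eq:A} gives
$u_j\tp A^{-1}u_j\le d\mu_j$, so $\tr(A^{-1}\widehat\Sigma)\le C_0(d+dr\Lambda)$. \qed

\subsection{The proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first analyze a game with Gaussian noise, and then simulate it inside $\cL(a)$. Put
\[
 n=\Bigl\lfloor\frac{d-1}2\Bigr\rfloor\ge\frac d4,\qquad \nu=\frac rd,\qquad
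 \varepsilon=\frac1{30}\min\Bigl\{\sqrt\nu,\ (r^2/T)^{1/3},\ r^{3/4}\sqrt{d/T}\Bigr\}.
\]
Write $w=(w_0,x,y)\in\mathbb{R}\times\mathbb{R}^n\times\mathbb{R}^n$, with one further coordinate if
$d$ is even, and let $e_0$ be the first basis vector. Draw $H\in\mathbb{R}^{n\times n}$ and
$\theta\in\mathbb{R}^n$ with independent $\mathcal{N}(0,1/n)$ entries. Define symmetric matrices $S$
and $N$ by
\[
 w\tp Sw=\nu\|Hx-y\|^2-2\varepsilon w_0\,\theta\tp x,\qquad N=\nu I+e_0e_0\tp.
\]
In the \emph{Gaussian game}, the loss matrices are $S+Z_tN$ with independent standard normal $Z_t$.
The learner observes $o_t=w_t\tp Sw_t+\tau_tZ_t$, where $\tau_t=\nu+w_{t,0}^2$. Let
$\bar\theta=\theta/\|\theta\|$, and let $u$ be the unit vector proportional to
$(1,\bar\theta,H\bar\theta)$. We claim that every learner satisfies
\begin{equation}\label{eq:gauss}
 \E\sum_t\ip{w_tw_t\tp-uu\tp}S\ge\varepsilon T/4.
\end{equation}

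\paragraph{Reduction to estimating $\theta$.}
Let $\mathcal{H}$ be the complete history, including the learner's random seed. Define
\[
 Q=\E\sum_t\|Hx_t-y_t\|^2,\qquad X=\sum_tx_tx_t\tp,\qquad m=\E[\theta\mid\mathcal{H},H].
\]
We have $u\tp Su=-2\varepsilon\|\theta\|/(2+\|H\bar\theta\|^2)$. Since
$\E[\|H\bar\theta\|^2\mid\theta]=1$ and $\E\|\theta\|\ge\sqrt{2/\pi}$, Jensen's inequality gives
$\E\,u\tp Su\le-\varepsilon/2$. As $2|w_0|\|x\|\le1$, the left side of~\eqref{eq:gauss} is at least
\[
 \nu Q+\varepsilon T\bigl(\tfrac12-\E\|m\|\bigr).
\]
Because $\E\|m\|\le1$, the claim holds if $\nu Q\ge\varepsilon T$. It remains to show that
$\E\|m\|\le\frac14$ when $Q\le\varepsilon T/\nu$.

\paragraph{Exploring many directions is costly.}
Given $\mathcal{H}$, the density of $(H,\theta)$ is proportional to
\[
 \exp\Bigl(-\frac n2\|H\|_F^2-\frac n2\|\theta\|^2
 -\sum_t\frac{(o_t-w_t\tp Sw_t)^2}{2\tau_t^2}\Bigr).
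\]
The gradient in $H$ of its logarithm, evaluated at the true parameters, is
\[
 \Xi=-nH+2\nu\sum_t\frac{Z_t}{\tau_t}(Hx_t-y_t)x_t\tp.
\]
The summands are orthogonal in $L^2$, because $Z_t$ is centered and independent of $H$, $w_t$ and
the earlier rounds. Using $\tau_t\ge\nu$, we get $\E\|\Xi\|_F^2\le n^3+4Q$.

Let $v_t=X^{-1/2}x_t$, with the inverse taken on the range of $X$. These vectors are
$\mathcal{H}$-measurable, $\sum_tv_tv_t\tp\preceq I$, and $\sum_tx_t\tp v_t=\tr X^{1/2}$. The
posterior is smooth and has Gaussian decay, so integration by parts in $H$ gives
$\E[(Hx_t-y_t)\tp\Xi v_t\mid\mathcal{H}]=-n\,x_t\tp v_t$. Sum over $t$ and apply Cauchy--Schwarz,
using $\sum_t\|\Xi v_t\|^2\le\|\Xi\|_F^2$. The result is
\begin{equation}\label{eq:design}
 n\,\E\tr X^{1/2}\le\sqrt{Q\,(n^3+4Q)}.
\end{equation}

\paragraph{Estimating $\theta$ needs many directions.}
Given $\mathcal{H}$ and $H$, the vector $\theta$ is Gaussian with precision matrix
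\[
 nI+\sum_t\frac{4\varepsilon^2w_{t,0}^2}{\tau_t^2}\,x_tx_t\tp\preceq nI+\frac{\varepsilon^2}\nu X,
\]
where we used $\tau_t^2\ge4\nu w_{t,0}^2$. Let $\kappa_i$ be the eigenvalues of
$\varepsilon^2X/(\nu n)$. The law of total variance and the inequality
$\kappa/(1+\kappa)\le\sqrt\kappa/2$ give
\[
 \E\|m\|^2\le\frac1n\,\E\sum_i\frac{\kappa_i}{1+\kappa_i}
 \le\frac{\varepsilon\,\E\tr X^{1/2}}{2\sqrt\nu\,n^{3/2}}.
\]
With~\eqref{eq:design} and $Q\le\varepsilon T/\nu$, we conclude that
\[
 (\E\|m\|)^4\le\frac{\varepsilon^3T}{4\nu^2n^2}+\frac{\varepsilon^4T^2}{\nu^3n^5}
 \le\frac4{30^3}+\frac{4^5}{30^4}<\frac1{4^4}.
\]
This proves~\eqref{eq:gauss}.

\paragraph{Losses with the prescribed spectrum.}
Since $\sum_ka_k=r$, some $k$ satisfies $a_k\ge r/(k\Lambda)$. Let $B=C'\Lambda$ and
$B'=C''B\Lambda^2$, with constants chosen below. Call round $t$ \emph{good} if $|Z_t|\le B/2$ and
$1+\|H\|^2+\|\theta\|\le B/2$. Because $\varepsilon\le\sqrt\nu$, we have
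$\pm S\preceq(1+\|H\|^2+\|\theta\|)N$. In a good round, therefore,
\[
 \Omega_t=(B-Z_t)N-S\qquad\text{satisfies}\qquad0\preceq\Omega_t\preceq2BN.
\]
In such a round, draw independent $\xi_1,\dots,\xi_k\sim\mathcal{N}(0,\Omega_t)$, put
$\widehat\Omega_t=k^{-1}\sum_i\xi_i\xi_i\tp$, and let
\[
 L_t'=\frac{2B}{B'}\,e_0e_0\tp\qquad\text{or}\qquad L_t'=-\frac2{B'}\,\widehat\Omega_t,
\]
each with probability $\frac12$. Then $\E[L_t'\mid H,\theta,Z_t]=(S+Z_tN-B\nu I)/B'$. In other
rounds let $L_t'=0$. The environment plays $L_t=L_t'$ if $L_t'\in\cL(a)$, and $L_t=0$ otherwise.
Given $(H,\theta)$, these losses are i.i.d.\ and belong to $\cL(a)$.

Fix a large constant $p$ and let $\delta=(edT)^{-p}$. A standard Gaussian $n_1\times n_2$ matrix has
norm above $\sqrt{n_1}+\sqrt{n_2}+s$ with probability at most $e^{-s^2/2}$. Hence, with constants
$C,C'$ polynomial in $p$, the following hold for all $t$ with probability at least $1-\delta$:
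\begin{itemize}
\item round $t$ is good, and $e_0\tp\widehat\Omega_te_0\le CB\Lambda$;
\item the compression of $\widehat\Omega_t$ to $e_0^\perp$ has norm at most
$CB\Lambda\nu d/k\le CB\Lambda^2a_k$.
\end{itemize}
The matrix $\widehat\Omega_t$ is positive semidefinite of rank at most $k$. Its second eigenvalue is
at most the norm of that compression, by interlacing. Its first eigenvalue is at most the sum of the
two bounds above. So for $C''=4C+2$, we have $L_t=L_t'$ for all $t$ on this event.

\paragraph{Simulation.}
In a good round, $w_t\tp\widehat\Omega_tw_t$ is conditionally distributed as
$(B\tau_t-o_t)\chi_k^2/k$, where $\chi_k^2$ is an independent chi-squared variable. A learner in the
Gaussian game can therefore generate the feedback $w_t\tp L_t'w_t$ from $o_t$ and $w_t$ alone. In
this way it can run any learner designed for $\cL(a)$, extended arbitrarily to impossible
observations. The laws of $(H,\theta,w_1,\dots,w_T)$ in the simulated and real games differ by at
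most $2\delta$ in total variation.

Let $\bar L=\E[L_t\mid H,\theta]$. We have $\|\bar L\|\le1$, and Cauchy--Schwarz on the exceptional
events gives $\E\|\bar L-(S-B\nu I)/B'\|\le Cd\sqrt\delta$. Multiples of $I$ do not affect regret.
By~\eqref{eq:gauss}, the real game thus satisfies
\[
 \E\sum_t\ip{w_tw_t\tp-uu\tp}{L_t}=\E\sum_t\ip{w_tw_t\tp-uu\tp}{\bar L}
 \ge\frac{\varepsilon T}{4B'}-CdT\sqrt\delta\ge\frac{\varepsilon T}{8B'}.
\]
The last step holds for $p$ large enough, since $\varepsilon T\ge1/(30\sqrt d)$. The comparator
depends only on $(H,\theta)$. Some value of $(H,\theta)$ therefore gives an i.i.d.\ environment with
regret at least $\varepsilon T/(8B')$, and $B'=O(\Lambda^3)$. \qed

\subsection{The proof of Corollary~\ref{cor:main}}\label{app:cor}

After dividing by $b_\infty$, condition~\eqref{eq:class} holds with $r=b_1/b_\infty$.
Theorem~\ref{thm:upper} gives the oblivious upper bound. For the adaptive upper bound, run the base
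learner alone with $\rho=1$, and apply Lemmas~\ref{lem:est}(i) and~\ref{lem:base}.

For the lower bounds, note that $\cL\supseteq\cL(a)$ for a profile with $a_1\ge b_\infty/2$ and
$\|a\|_1\ge b_1/2$. For a norm ball, take $a$ to be the average of the singular value vectors of two
matrices that attain $b_\infty$ and $b_1$. The inclusion holds because unitarily invariant norms are
convex and monotone in the singular values. Theorem~\ref{thm:lower} now gives the i.i.d.\ lower
bound.

Finally, choose $k$ with $a_k\ge\|a\|_1/(k\Lambda)$. Then $\cL(a)$ contains every symmetric matrix
of rank at most $k$ and norm at most $a_k$. By~\cite[Theorem~2]{BOS}, an adaptive adversary with
matrices of rank at most $k$ and norm at most one forces regret
$c\min\{k\sqrt{dT/\log(ed)},\,T\}/\log(eT)$. Multiplying by $a_k$ and using $T\ge d^3$ gives
$\widetilde\Omega(b_1\sqrt{dT})$. \qed

\end{document}
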